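\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\lm}{l_{\min}}
\newcommand{\cL}{\mathcal L}
\newcommand{\bK}{\mathbf K}
\allowdisplaybreaks

\title{\bf A Dose--Response Law for Neuron Growth with Actuation at Soma:\\
Asymptotically Least Dose and Longest Injection Interval for Long Axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how a long axon responds to dosing at the soma in the nonlinear moving-boundary model of tubulin-driven growth. We assume that the growth cone is shorter than the decay length $1/\mu$ of tubulin and that the Robin coefficient at the soma is less than $\mu$. Consider any bounded, nonnegative, piecewise $C^1$ input that keeps the length $l(t)$ between a fixed positive level and $L$. We prove that $e^{\mu(l(t)-L)}$ equals an explicit delayed Gaussian average of the input, up to an error $O(L^{-1/2}\log^2L)$ as $L\to\infty$, uniformly in time and in the input. This law gives sharp asymptotic answers to two design questions. The least dose that grows the axon to length $L$ is an explicit constant times $\sqrt L\,e^{\mu L}$, and one injection achieves it to leading order. The longest mean interval between injections that holds the length in a band of fixed width, without overshoot, is $\sqrt L$ times a constant given by elliptic integrals. Periodic injections achieve it to leading order, so no event-triggered schedule improves this constant.
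\end{abstract}

\section{Introduction}

An axon grows by assembling tubulin at its tip. The tubulin is produced in the soma and degrades on its way along the axon. Therapies that promote regrowth after injury act for a limited time. The enzyme ChABC, for example, loses its activity at body temperature and must be injected repeatedly \cite{lee}. Demir, Koga and Krstic \cite{source} motivate their event-triggered controller by the two questions that this raises. How much must be administered to reach a prescribed length? How far apart may the injections be? We answer both questions for their model, in which the therapy is an input at the soma, in the limit of long axons.

Continuum models of tubulin-driven growth were formulated by McLean and Graham, who studied their steady states and linear stability \cite{mg04,mg06}. Diehl, Henningsson, Heyden and Perna \cite{diehl14} added the mass balance of the growth cone. They obtained a Partial Differential Equation (PDE) on a moving domain, coupled to nonlinear Ordinary Differential Equations (ODEs). They classified its steady states, and its transients were studied numerically in \cite{diehl14,diehl16}. PDE backstepping has produced locally stabilizing controllers for this model with state feedback \cite{d21}, output feedback \cite{d22a} and input delay \cite{d22b}. For the related Stefan problem, results under sign constraints include stabilization \cite{kdk,kk25}, tracking \cite{kk26} and controllability to trajectories \cite{bfs}. Those works do not address transport with degradation, which determines the dose here.

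Intermittent updating of the input was introduced for axon growth in \cite{source} and extended to periodic event-triggering in \cite{petc}. Both papers treat a neighborhood of the target equilibrium, and their dwell-times are lower bounds for particular triggering rules. An optimal dose or interval requires a comparison among all inputs, starting from a short axon far from that equilibrium. To our knowledge, no such comparison has been published.

Let $D$, $a$ and $g$ be the diffusivity, transport velocity and degradation rate of tubulin, and set
\begin{equation}\label{const}
v=\sqrt{a^2+4Dg},\qquad \lambda=\frac{v+a}{2D},\qquad \mu=\frac{v-a}{2D},\qquad \sigma_L^2=\frac{2DL}{v^3}.
\end{equation}
Let $q_L$, given in \eqref{qL}, be the leading term of the constant input that sustains the length $L$. We assume $\mu\lc<1$ and $\theta<\mu$, where $\lc$ is the size of the cone and $\theta$ is the Robin coefficient at the soma. The parameters of \cite{source} satisfy both conditions. The initial state is fixed, inputs are bounded, nonnegative and piecewise $C^1$, and the length must stay above a fixed positive level. In this setting, as $L\to\infty$, the contributions are the following.
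\begin{enumerate}
\item[(i)] \emph{A dose--response law} (Theorem \ref{T1}). For every input $q$ that keeps $l\le L$, and for all $t\ge 0$,
\[
e^{\mu(l(t)-L)}=\frac{1}{\sqrt{2\pi}\,\sigma_Lq_L}\int_0^\infty \exp\Big(-\frac{(t-s-L/v)^2}{2\sigma_L^2}\Big)q(s)\,ds+O\Big(\frac{\log^2L}{\sqrt L}\Big).
\]
\item[(ii)] \emph{The least dose} (Theorem \ref{T2}). The least total dose that reaches the length $L$ is asymptotic to $\sqrt{2\pi}\,\sigma_Lq_L$. A single injection is asymptotically optimal.
\item[(iii)] \emph{The longest interval} (Theorem \ref{T3}). Among injection schedules that never overshoot $L$ and eventually keep the length in $[L-\varepsilon,L]$, the longest mean interval is asymptotic to $\sigma_L\sqrt{2\pi\bK(k)/\bK(k')}$. Here $\varepsilon>0$ is fixed, $\bK$ is the complete elliptic integral of the first kind, $k'=e^{-2\mu\varepsilon}$ and $k^2+k'^2=1$. Equal periodic injections are asymptotically optimal.
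\end{enumerate}

The Gaussian spreading of a pulse under linear advection and diffusion is classical; see \cite{zhu} for a recent pulse-response analysis on a fixed domain. The difficulty in (i) is the free boundary. The doses are exponentially large in $L$, and the cone carries tubulin forward at a rate that is quadratic in its concentration. We show that the cone concentration is bounded by a constant times the square root of an envelope of the incoming concentration. The tip therefore has little effect on the tubulin a logarithmic distance behind $L$. A comparison principle for the tubulin mass beyond a point then locates the tip.

Part (iii) also uses the classical alternation argument of Chebyshev and the rule of signs of Laguerre \cite{ps}. The closest extremal result that we know is due to Faulhuber and Steinerberger \cite{fs}. It shows that equal spacing is optimal for equally weighted Gaussians in periodic configurations of large density. Keeping the output of a finite-dimensional plant in a corridor by impulses is studied in \cite{mpz}.

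\section{Modeling of Axon Growth}

This section gives the model, the standing assumption and the steady states.

\subsection{Moving-boundary model}

Let $c(x,t)$ be the tubulin concentration in the axon $0<x<l(t)$, let $\cc(t)$ be the concentration in the cone, and let $q(t)$ be the input. The model of \cite{diehl14,source} is
\begin{align}
\cL c&:=c_t-Dc_{xx}+ac_x+gc=0,\label{s1}\\
c_x(0,t)+\theta c(0,t)&=-q(t),\label{s2}\\
c(l(t),t)&=\cc(t),\label{s3}\\
\lc\dot c_{\rm c}&=(a-g\lc)\cc-Dc_x(l(t),t)-(\cc+\rho)\dot l,\label{s4}\\
\dot l&=\rg(\cc-c_\infty),\label{s5}
\end{align}
where $\rho=\tilde r_{\rm g}\lc/\rg$ and $D,a,g,\lc,\rg,\tilde r_{\rm g},c_\infty$ are positive. The choice $\theta=1$ is that of \cite{source}, and $\theta=0$ is that of \cite{d22b}. For $\theta=-a/D$, the quantity $Dq$ is the net tubulin influx. Units are fixed throughout.

\begin{assumption}\label{A}
$\mu\lc<1$ and $\theta<\mu$.
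\end{assumption}

Assumption \ref{A} is in force in the whole paper. We fix lengths $0<\lm<l_0$ and a nonnegative profile $c_0\in H^1(0,l_0)$. The initial state is $l(0)=l_0$, $c(\cdot,0)=c_0$, $\cc(0)=c_0(l_0)$. An input is \emph{admissible} if it is nonnegative, bounded and piecewise $C^1$ on $[0,\infty)$. No common bound is imposed on admissible inputs.

\begin{lemma}\label{Lwp}
For each admissible input, \eqref{s1}--\eqref{s5} has a unique maximal solution. It is continuous and nonnegative. For $t>0$ it is classical up to the boundary, except at the soma at the jumps of $q$. It can be continued as long as $l$, $1/l$ and $\cc$ stay bounded.
\end{lemma}

\begin{proof}
This is the usual fixed-point argument. Given $z\in C[0,T]$, define $l$ by \eqref{s5} with $z$ in place of $\cc$. Then \eqref{s1}--\eqref{s4} is linear. Substitute $x=y+(l(t)-l_0)\zeta(y)$, where $\zeta$ is smooth, vanishes near $0$ and equals $1$ near $l_0$. For small $T$ this gives a variational parabolic problem in $L^2(0,l_0)\times\mathbb R$ with form domain $\{(\phi,\phi(l_0)):\phi\in H^1\}$, which is uniquely solvable \cite{lm}.

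The principal coefficient involves only $l$, while $\dot l$ occurs only in lower-order terms. By the energy estimate, $z\mapsto\cc$ maps a large ball of $C[0,T]$ into itself with Lipschitz constant $O(\sqrt T)$. The resulting existence time depends only on bounds for $l_0$, $1/l_0$, $q$ and the $L^2\times\mathbb R$ norm of the data. The linear energy estimate controls this norm while $l$, $1/l$ and $\cc$ are bounded, which gives the continuation criterion. Regularity follows from local $L^p$ and Schauder estimates \cite{lsu}. The only terms of \eqref{s1}--\eqref{s4} that do not vanish with $(c,\cc)$ are the sources $q\ge0$ and $\rho\rg c_\infty>0$. Testing with the negative part therefore gives $c\ge0$.
\end{proof}

In particular, the speed of retraction is limited:
\begin{equation}\label{retract}
\dot l\ge-\rg c_\infty .
\end{equation}
We write $[0,t_*)$ for the maximal interval on which the solution exists and $l>\lm$.

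The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. These constants, those in $O(\cdot)$, and the meaning of ``$L$ large'' may depend on the parameters, the initial state, $\lm$ and any quantities declared fixed. They never depend on $L$, $t$ or the input.

\subsection{Steady states}

The mass of free tubulin beyond the point $x$ is
\[
m(x,t)=\int_x^{l(t)}c(y,t)\,dy+\lc\cc(t)\quad\text{for }x\le l(t),\qquad m(x,t)=0\quad\text{for }x>l(t).
\]
Differentiating and using \eqref{s1} and \eqref{s4}, we obtain
\begin{equation}\label{meq}
\cL m=-\rho\dot l\quad\text{for }0<x<l(t),\qquad m+\lc m_x=0\quad\text{at }x=l(t).
\end{equation}
In the steady state of length $\xi$ we have $m=\Phi(x-\xi)$, where
\[
\Phi(y)=B\Big(e^{-\mu y}-\frac{1-\mu\lc}{1+\lambda\lc}\,e^{\lambda y}\Big),\qquad B=\frac{Dc_\infty(1+\lambda\lc)}{v}.
\]
We use this formula for all real $y$. It satisfies $\cL\Phi=0$ and
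\begin{gather}
\Phi(0)=\lc c_\infty,\qquad \Phi(y)+\lc\Phi'(y)=B(1-\mu\lc)(e^{-\mu y}-e^{\lambda y}),\label{phi1}\\
Be^{-\mu y}-B\le\Phi(y)\le Be^{-\mu y}\qquad\text{for }y\le0.\label{phi2}
\end{gather}
By \eqref{s2}, the constant input that sustains the length $L$ is $q_L+O(e^{-\lambda L})$, where
\begin{equation}\label{qL}
q_L=\mu(\mu-\theta)Be^{\mu L}.
\end{equation}
Thus $\theta<\mu$ means that long axons are sustained by positive inputs.

\section{Dosing and Transport along the Axon}

This section states the two design problems and describes transport in the absence of a tip.

\subsection{Doses and injection schedules}

\begin{definition}
The \emph{least dose} $M(L)$ is the infimum of $\int_0^Tq\,dt$ over all admissible inputs $q$ and all times $T<t_*$ such that $l(T)=L$.
\end{definition}

\begin{definition}\label{Dinj}
Fix $\Delta>0$ and $\varepsilon>0$. An \emph{injection schedule} is an admissible input of the form
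\[
q(t)=\sum_jM_j\,w_j(t-t_j).
\]
Here the times $t_j\ge0$ are increasing and locally finite, $M_j\ge0$, and each $w_j$ is a probability density on $[0,\infty)$ with $\int_y^\infty w_j\le e^{1-y/\Delta}$ for $y\ge0$. The \emph{mean interval} of the schedule is
\[
\limsup_{T\to\infty}\ \frac{T}{\#\{j:t_j\le T\}}.
\]
The schedule \emph{holds the band} $[L-\varepsilon,L]$ if $\lm<l(t)\le L$ for all $t\ge0$ and $l(t)\ge L-\varepsilon$ for all sufficiently large $t$. The \emph{longest interval} $\tau(L,\varepsilon)$ is the supremum of the mean intervals of such schedules.
\end{definition}

This class contains rectangular pulses of duration at most $\Delta$ and doses that are inactivated exponentially with time constant at most $\Delta$. The times and doses may be generated by any feedback or triggering rule.

\subsection{Transport without a tip}

Define
\[
n_x(t)=\frac{1}{\sqrt{2\pi}\,\sigma_x}\exp\Big(-\frac{(t-x/v)^2}{2\sigma_x^2}\Big),\qquad
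F_L(t)=\frac1{q_L}\int_0^\infty n_L(t-s)q(s)\,ds,
\]
and
\[
Q_L=\sqrt{2\pi}\,\sigma_Lq_L,\qquad \delta_L=\frac{\log^2L}{\sqrt L},\qquad N=\sup_{t\ge0}\frac{1}{q_L\sqrt L}\int_t^{t+\sqrt L}q(s)\,ds .
\]
The number $N$ is finite for each admissible input. Splitting the time axis into intervals of length $\sqrt L$ gives
\begin{equation}\label{NF}
\kappa N\le\sup_{t\ge0}F_L(t)\le CN,\qquad |\dot F_L|\le CN/\sqrt L .
\end{equation}

Let $u$ solve \eqref{s1}--\eqref{s2} on the half-line $x>0$ with zero initial data, and let $U(x,t)=\int_x^\infty u(y,t)\,dy$. We express $u$ through the inverse Gaussian density
\[
p_x(t)=\frac{x}{\sqrt{4\pi Dt^3}}\exp\Big(-\frac{(x-vt)^2}{4Dt}\Big)\quad(t>0),\qquad p_x(t)=0\quad(t\le0).
\]
The function $-(u_x+\theta u)$ solves \eqref{s1} with Dirichlet data $q$, so it equals $e^{-\mu x}(p_x*q)$. With $J_x=(p_x*q)/q_L$, we get
\begin{equation}\label{urep}
u(x,t)=\mu Be^{\mu(L-x)}\int_0^\infty(\mu-\theta)e^{-(\mu-\theta)y}J_{x+y}(t)\,dy .
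\end{equation}
Set $x_0=\lm/2$.

\begin{lemma}\label{Lfree}
For $L$ large and $t\ge0$,
\begin{align}
0\le u(x,t)&\le CNe^{\mu(L-x)}\max\{1,\sqrt{L/x}\}&&\text{for }x\ge x_0,\label{ub}\\
\Big|\frac{U(x,t)}{Be^{\mu(L-x)}}-F_L(t)\Big|&\le CN\,\frac{1+|L-x|}{\sqrt L}&&\text{for }x\ge L/2.\label{Ub}
\end{align}
\end{lemma}

\begin{proof}
Put $z=(t-x/v)/\sqrt x$. We first show that
\begin{equation}\label{llt}
|p_x(t)-n_x(t)|\le Cx^{-1}e^{-\kappa|z|}\qquad\text{for }x\ge x_0,\ t\in\mathbb R .
\end{equation}
Suppose that $x/2\le vt\le2x$. Then $r=x/(vt)$ lies in $[1/2,2]$, $|r-1|\le C|z|/\sqrt x$, and
\[
p_x(t)=\frac{r^{3/2}}{\sqrt{2\pi}\,\sigma_x}\exp\Big(-\frac{rv^3z^2}{4D}\Big).
\]
Setting $r=1$ in this expression gives $n_x(t)$, so the mean value theorem yields \eqref{llt}. For all other $t$ we have $|z|\ge\sqrt x/(2v)$, and $n_x$ alone satisfies the bound. If such a $t$ is positive, then $(x-vt)^2\ge(x^2+v^2t^2)/5$. Hence $p_x(t)\le Ce^{-\kappa(x+t)}$, and $p_x$ satisfies the bound as well.

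For any real $t'$, splitting into intervals of length $\sqrt L$ gives
\[
\int_0^\infty e^{-\kappa|s-t'|/\sqrt x}q(s)\,ds\le CNq_L\max\{\sqrt L,\sqrt x\}.
\]
By \eqref{llt}, $p_x\le Cx^{-1/2}e^{-\kappa|z|}$. Therefore $J_x\le CN\max\{1,\sqrt{L/x}\}$. For $|x-L|\le\sqrt L$, differentiation in $x$ gives
\[
|n_x(t)-n_L(t)|\le C|x-L|L^{-1}e^{-|t-L/v|/\sqrt L}.
\]
Together with \eqref{llt}, this yields $|J_x-F_L|\le CN(1+|x-L|)/\sqrt L$. The same inequality holds for the remaining $x\ge L/2$, because there both $J_x$ and $F_L$ are at most $CN$. Inserting these bounds in \eqref{urep} and integrating proves the lemma.
\end{proof}

\section{Influence of the Moving Boundary}

This section bounds the effect of the tip on the tubulin distribution, for inputs of any size. Fix $\alpha$ with
\[
\max\{\theta,\mu/2\}<\alpha<\mu,\qquad\text{and set}\qquad E(x)=e^{\alpha(L-x)}.
\]
Since $D\mu^2+a\mu=g$, we have $\cL E>0$.

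\begin{lemma}\label{Lcone}
Fix $h\ge0$, and let $L$ be large. If $\lm\le l\le L+h$ on $[0,T]$, then
\[
\cc(t)\le C\sqrt{1+N}\,E(l(t))\qquad\text{for }0\le t\le T.
\]
\end{lemma}

\begin{proof}
Let $K>\max c_0$, so that $c_0<KE$ on $[0,l_0]$. Suppose that $\cc=KE(l)$ for the first time at $t_1\in(0,T]$, and put $y=l(t_1)$. We show that this forces $K\le C\sqrt{1+N}$.

On $[0,t_1]$, the function $w=c-u-KE$ satisfies $\cL w\le0$, and it is nonpositive initially and at the tip. At the soma, $-(w_x+\theta w)=K(\theta-\alpha)E<0$. Testing with $w^+$ and applying Gronwall's inequality gives $c\le u+KE$. Since $2\alpha>\mu$ and $x_0\le y-x_0\le L+h$, estimate \eqref{ub} gives
\[
u(y-x_0,t)\le P:=CNE(y)^2\qquad\text{for all }t.
\]

Consider the set $\Omega=\{(x,t):0\le t\le t_1,\ y-x_0\le x\le l(t)\}$ and the barrier
\[
\chi(x,t)=P\,\frac{1-e^{-\beta_0(y+\rg c_\infty(t_1-t)-x)}}{1-e^{-\beta_0x_0}},\qquad \beta_0=\frac{a+\rg c_\infty}{D}.
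\]
By \eqref{retract}, $l(t)\le y+\rg c_\infty(t_1-t)$. Hence $\chi\ge0$ on $\Omega$. Moreover $\cL\chi=g\chi\ge0$, and $\chi\ge P$ at $x=y-x_0$. The maximum principle gives $c\le KE+\chi$ on $\Omega$. Equality holds at $(y,t_1)$, so
\[
-c_x(y,t_1)\le\alpha\cc(t_1)+CP .
\]
Substituting in \eqref{s4}--\eqref{s5}, we find that at time $t_1$
\[
\lc\dot c_{\rm c}\le C(1+\cc+P)-\rg\cc^2 .
\]
Since $t_1$ is the first contact time, we also have $\dot c_{\rm c}\ge-\alpha\dot l\,\cc\ge-\alpha\rg\cc^2$. Therefore
\[
\rg(1-\alpha\lc)\cc^2\le C\big(1+\cc+NE(y)^2\big).
\]
Here $\alpha\lc<1$, $\cc=KE(y)$ and $E(y)\ge e^{-\alpha h}$. Dividing by $E(y)^2$ gives $K^2\le C(1+K+N)$, and hence $K\le C\sqrt{1+N}$. For larger $K$ there is no contact.
\end{proof}

The next lemma compares the true mass $m$ with the mass $U$ of the half-line problem. Its error is sublinear in $N$ and grows more slowly than $e^{\mu(L-x)}$ as $x$ decreases. Both properties are used below.

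\begin{lemma}\label{Lmass}
Under the hypotheses of Lemma \ref{Lcone}, for $x\ge l_0$, $0<\eta\le1$ and $0\le t\le T$,
\[
\max\big\{m(x+\eta,t)-U(x,t),\ U(x+\eta,t)-m(x,t)\big\}\le C\eta^{-3}\sqrt{1+N}\,E(x).
\]
\end{lemma}

\begin{proof}
Let $f$ be smooth and nondecreasing, with $f=0$ on $[0,x]$, $f=1$ on $[x+\eta,\infty)$ and $\|f\|_{C^3}\le C\eta^{-3}$. Let $\psi(y,s)$, for $y\ge0$ and $0\le s\le t$, be the bounded solution of the adjoint problem
\[
\psi_s+D\psi_{yy}+a\psi_y-g\psi=0,\qquad D\psi_y(0,s)+(a+D\theta)\psi(0,s)=0,\qquad\psi(\cdot,t)=f .
\]

We first bound $\psi$. For $\max\{\theta,0\}<\beta<\mu$, put $\gamma_\beta=g-a\beta-D\beta^2>0$. The function
\[
\bar\psi=e^{-\gamma_\beta(t-s)-\beta x}\big(e^{\beta y}+Ae^{-(\beta+a/D)y}\big),\qquad A\ge0,
\]
solves the adjoint equation and dominates $f$ at $s=t$. At $y=0$, the expression $D\bar\psi_y+(a+D\theta)\bar\psi$ has the sign of $D\beta+a+D\theta-AD(\beta-\theta)$, which is negative for large $A$. Hence $0\le\psi\le\bar\psi$. Taking $\beta=\alpha\pm\nu_0$ for a small fixed $\nu_0>0$, we obtain, for some $\gamma>0$,
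\[
\psi(y,s)\le CW(y,s),\qquad W(y,s):=e^{-\gamma(t-s)}e^{\alpha(y-x)-\nu_0|y-x|}.
\]
For $y\ge\lm$, apply the interior Schauder estimate \cite{lsu} on the cylinder $[y-x_0,y+x_0]\times[s,\min\{s+1,t\}]$, up to the terminal time when the cylinder reaches it. The terminal data vanish there unless $y\ge x-x_0$, and in that case $W(y,t)\ge\kappa$. It follows that
\begin{equation}\label{psib}
\psi+|\psi_y|+|\psi_s|\le C\eta^{-3}W\qquad\text{for }y\ge\lm .
\end{equation}

Now set
\[
I(s)=\int_0^{l(s)}c\psi\,dy+\lc\cc(s)\psi(l(s),s)-\int_0^\infty u\psi\,dy .
\]
Differentiate and integrate by parts. Each integral contributes $Dq(s)\psi(0,s)$ at the soma, and these contributions cancel. Equation \eqref{s4} eliminates $c_x$ at the tip. We are left with
\[
\dot I=\Big[-\rho\dot l\,\psi-D\cc\psi_y+\lc\cc\big(\psi_s+\dot l\,\psi_y-g\psi\big)\Big]_{y=l(s)}.
\]
Lemma \ref{Lcone}, \eqref{psib} and the identity $E(l)e^{\alpha(l-x)}=E(x)$ give
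\[
|\dot I(s)|\le C\eta^{-3}\sqrt{1+N}\,E(x)\,e^{-\gamma(t-s)}\,(1+|\dot l|)\,e^{-\nu_0|l-x|}.
\]
By \eqref{retract}, $|\dot l|\le\dot l+2\rg c_\infty$. The term $\dot l\,e^{-\nu_0|l-x|}$ is an exact derivative. Hence the integral of $(1+|\dot l|)e^{-\nu_0|l-x|}$ over any time interval of length at most one is at most $1+2\rg c_\infty+2/\nu_0$. We also have $|I(0)|\le Ce^{-\alpha x}\le CE(x)$. Summing over unit intervals yields
\[
|I(t)|\le C\eta^{-3}\sqrt{1+N}\,E(x).
\]
The sum of the first two terms of $I(t)$ lies between $m(x+\eta,t)$ and $m(x,t)$. The last integral lies between $U(x+\eta,t)$ and $U(x,t)$. This proves the lemma.
\end{proof}

\section{Main Results}

This section proves the dose--response law and then solves the two design problems.

\subsection{The dose--response law}

\begin{theorem}\label{T1}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] For each $H>0$ there are constants $C$ and $L_0$ with the following property. If $L\ge L_0$ and $q$ is admissible with $\sup_{t\ge0}F_L(t)\le H$, then either $t_*=\infty$, or the solution extends to $t_*$ with $l(t_*)=\lm$. Moreover,
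\begin{equation}\label{law}
\big|e^{\mu(l(t)-L)}-F_L(t)\big|\le C\delta_L\qquad\text{for }0\le t<t_* .
\end{equation}
\item[(ii)] There are constants $C$ and $L_0$ such that \eqref{law} holds for every $L\ge L_0$ and every admissible input for which $\lm<l(t)\le L$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

We prepare the proof of (i). Fix $H$, so that $N\le C$ by \eqref{NF}. Define $h$, $d$ and $x_1$ by
\[
e^{\mu h}=2(H+1),\qquad d=\frac{4\log L}{\mu-\alpha},\qquad x_1=L-d .
\]
Apply Lemma \ref{Lmass} with $\eta=1/L$ at $x=x_1$ and at $x=x_1-\eta$. Since $\eta^{-3}e^{-(\mu-\alpha)d}=1/L$, estimate \eqref{Ub} gives
\begin{equation}\label{mx1}
\Big|\frac{m(x_1,t)}{Be^{\mu d}}-F_L(t)\Big|\le\frac{C\log L}{\sqrt L}
\end{equation}
for as long as $\lm\le l\le L+h$. The following lemma turns information about $m(x_1,\cdot)$ into motion of the tip.

\begin{lemma}\label{Lstep}
There are a constant $0<\nu\le\min\{1,1/\mu\}$ and a time $T_1=O(\log L)$ such that the following holds for $L$ large. Suppose that $\sup F_L\le H$ and that $\lm\le l\le L+h$ on $[0,t_1]$. Let $0\le t_0\le t_1$, $x_1\le\xi\le L+h$ and $1/L\le b\le1/2$.
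\begin{enumerate}
\item[(a)] Suppose that $\xi\ge x_1+1$, and that on $[t_0,t_1]$
\[
l\le\xi,\qquad m(x_1,\cdot)\le(1-b)Be^{\mu(\xi-x_1)}-B .
\]
Then $l\le\xi-\nu b$ on $[t_0+T_1,t_1]$. If $t_0=0$, this holds on all of $[0,t_1]$.
\item[(b)] Suppose that on $[t_0,t_1]$
\[
l\ge\xi,\qquad m(x_1,\cdot)\ge(1+b)Be^{\mu(\xi-x_1)} .
\]
Then $l\ge\xi+\nu b$ on $[t_0+T_1,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), work on the set $\{t_0\le t\le t_1,\ x_1\le x\le l(t)\}$, and put
\[
Y=m+\rho(l-\xi)-(1-b)\Phi(x-\xi).
\]
By \eqref{meq}, $\cL Y=g\rho(l-\xi)\le0$. By \eqref{phi2}, $Y\le0$ at $x=x_1$. At the tip, \eqref{meq}, \eqref{phi1} and $\mu\lc<1$ give
\[
Y+\lc Y_x=\rho(l-\xi)-(1-b)(\Phi+\lc\Phi')(l-\xi)\le0 .
\]
At $t=t_0$ we have $|Y|\le L^{C}$, by \eqref{mx1}, the monotonicity of $m$ in $x$, and $|x-\xi|\le d+h$.

The function $Y-L^Ce^{-g(t-t_0)}$ has no positive maximum. In the interior such a maximum contradicts $\cL Y\le0$. At a tip point with $l>x_1$ it would give $Y>0$ and $Y_x\ge0$, contrary to the boundary inequality. Evaluating at the tip, we conclude that whenever $l\ge x_1$,
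\[
\lc\cc\le(1-b)\Phi(l-\xi)+\rho(\xi-l)+L^Ce^{-g(t-t_0)}.
\]
Choose $\nu$, independently of $b$, so that
\[
\tfrac32|\Phi(y)-\Phi(0)|+\rho|y|\le\lc c_\infty b/4\qquad\text{for }|y|\le\nu b.
\]
Choose $T_0=O(\log L)$ so that $L^Ce^{-gT_0}\le\lc c_\infty/(4L)$. Since $\Phi(0)=\lc c_\infty$, we obtain
\[
\dot l\le-\rg c_\infty b/2\qquad\text{whenever }t\ge t_0+T_0\text{ and }\xi-\nu b\le l\le\xi .
\]
The tip leaves this strip within time $2\nu/(\rg c_\infty)$ and cannot return. This proves the claim with $T_1=T_0+2\nu/(\rg c_\infty)$. If $t_0=0$, the set has no point with $t=0$, because $l_0<x_1$. Then $Y\le0$, and the tip never enters the strip.

For (b), use $Y=m+\rho(l-\xi)-(1+b)\Phi(x-\xi)$. Now $l-\xi\ge0$, and $\Phi+\lc\Phi'\le0$ on $[0,\infty)$. The three inequalities for $Y$ are therefore reversed, and $Y\ge-L^Ce^{-g(t-t_0)}$. The same choices give $\dot l\ge\rg c_\infty b/2$ whenever $t\ge t_0+T_0$ and $\xi\le l\le\xi+\nu b$.
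\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: a bound on the length.} Assume the hypothesis of (i). As long as $\lm\le l\le L+h$, estimate \eqref{mx1} allows us to apply Lemma \ref{Lstep}(a) with $t_0=0$, $\xi=L+h$ and $b=1/2$. It gives $l\le L+h-\nu/2$. By continuity, $l<L+h$ on $[0,t_*)$. Lemmas \ref{Lwp} and \ref{Lcone} then give the statement about $t_*$, and \eqref{mx1} holds on $[0,t_*)$.

\emph{Step 2: an iteration.} Let $b(z)=\min\{1/2,1-e^{-\mu z}\}$, and consider
\[
z_{j+1}=z_j-\nu b(z_j),\qquad 0\le z_0\le d+h .
\]
Then $0\le z_{j+1}\le z_j-\kappa\min\{1,z_j\}$. We stop at the first $j$ with $b(z_j)<1/L$. This takes at most $n=O(\log L)$ steps, and the final value satisfies $z_j\le C/L$.

Fix $t<t_*$, and let $\mathcal I=[\max\{0,t-nT_1\},t]$. Since $nT_1=O(\log^2L)$, estimates \eqref{NF} and \eqref{mx1} give a number $\delta=C\delta_L$, with $C\ge1$, such that
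\begin{equation}\label{window}
\Big|\frac{m(x_1,s)}{Be^{\mu d}}-F_L(t)\Big|\le\delta-e^{-\mu d}\qquad\text{for }s\in\mathcal I .
\end{equation}

\emph{Step 3: the upper bound.} Define $\xi_+$ by $e^{\mu(\xi_+-L)}=F_L(t)+\delta$. Since $e^{-\mu d}\le L^{-4}$, we have $x_1+1\le\xi_+\le L+h$. Start the iteration at $z_0=L+h-\xi_+$. The inequality $1-b(z)\ge e^{-\mu z}$ and \eqref{window} show that the condition on $m$ in Lemma \ref{Lstep}(a) holds on $\mathcal I$ for $\xi=\xi_++z_j$ and $b=b(z_j)$.

Each application of the lemma improves the bound $l\le\xi_++z_j$ to $l\le\xi_++z_{j+1}$. It removes an initial piece of length $T_1$ from the time interval, or nothing if $0\in\mathcal I$. Hence $l(t)\le\xi_++C/L$, and
\[
e^{\mu(l(t)-L)}\le F_L(t)+\delta+C/L .
\]

\emph{Step 4: the lower bound.} There is nothing to prove if $F_L(t)\le2\delta$. Otherwise \eqref{window} gives $m(x_1,\cdot)>0$ on $\mathcal I$, so $l\ge x_1$ on $\mathcal I$. In particular $0\notin\mathcal I$, and $\mathcal I$ has length $nT_1$. Define $\xi_-\in[x_1,L+h]$ by $e^{\mu(\xi_--L)}=F_L(t)-\delta$, and start the iteration at $z_0=\xi_--x_1$. Since $1+b(z)\le e^{\mu z}$, Lemma \ref{Lstep}(b) applies successively with $\xi=\xi_--z_j$ and $b=b(z_j)$. Thus $l(t)\ge\xi_--C/L$, which completes the proof of (i).

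\emph{Step 5: proof of (ii).} Apply Lemma \ref{Lmass} with $h=0$, $x=L+1$ and $\eta=1$. Since $m(L+1,t)=0$, it gives $U(L+2,t)\le C\sqrt{1+N}$ for all $t\ge0$. Take the supremum over $t$ and use \eqref{NF} and \eqref{Ub}. The result is
\[
\big(\kappa-C/\sqrt L\big)N\le C\sqrt{1+N}.
\]
Because $N$ is finite, this implies $N\le C$ for $L$ large. Part (i) therefore applies with a value of $H$ that is independent of $L$ and of the input.
\end{proof}

Up to the error in \eqref{law}, the output $e^{\mu(l-L)}$ obeys a superposition principle. The initial state and the rates $\rg$ and $\tilde r_{\rm g}$ enter \eqref{law} only through the error.

\subsection{The least dose}

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold, and fix $\Delta>0$. As $L\to\infty$,
\[
M(L)=Q_L\big(1+O(\delta_L)\big),\qquad Q_L=\frac{Dc_\infty\mu(\mu-\theta)(1+\lambda\lc)}{v}\sqrt{\frac{4\pi DL}{v^3}}\;e^{\mu L}.
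\]
A single rectangular injection on $[0,\Delta]$, with dose $Q_L(1+O(\delta_L))$, reaches the length $L$ before time $L/v$.

Conversely, let $0\le\eta\le1$ and $0<r\le1$. Suppose that an admissible input gives $l(T)=L$ at a time $T<t_*$, with $\int_0^Tq\le(1+\eta)Q_L$. Then the part of this dose given at times $s$ with $|s-(T-L/v)|\ge r\sigma_L$ is at most $Cr^{-2}(\eta+\delta_L)Q_L$.
\end{theorem}

We first show that the axon does not retract to $\lm$ while the first injection is in transit.

\begin{lemma}\label{Lsurv}
Fix $H,\Delta,\kappa_0>0$, and let $L$ be large. If $q$ is admissible, $\sup F_L\le H$ and $q\ge\kappa_0Q_L$ on $(0,\Delta)$, then $t_*>L/v$.
\end{lemma}

\begin{proof}
Suppose that $t_*\le L/v$. Then $l(t_*)=\lm$ by Theorem \ref{T1}(i), and $t_*\ge t_0:=(l_0-\lm)/(\rg c_\infty)$ by \eqref{retract}. Put $x=\min\{l_0+vt_*,L-d\}$. Since $m(x,t_*)=0$, Lemma \ref{Lmass} and Step 1 above give
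\[
U(x+1,t_*)\le Ce^{\alpha(L-x)}.
\]
For $y\in[x+1,x+3]$ we have $y\ge\kappa t_*$ and $|y-vt_*|\le C\sqrt{t_*}$. This is clear if $x=l_0+vt_*$, and otherwise it follows from $L-d-l_0\le vt_*\le L$. Hence
\[
p_y(t_*-s)\ge\kappa/\sqrt{t_*}\ge\kappa/\sqrt L\qquad\text{for }0\le s\le\min\{\Delta,t_0/2\}.
\]
Since $Q_L/q_L$ is a constant multiple of $\sqrt L$, this gives $J_y(t_*)\ge\kappa$. By \eqref{urep}, $U(x+1,t_*)\ge\kappa e^{\mu(L-x)}$. The two bounds on $U$ are incompatible for $L$ large, because $e^{(\mu-\alpha)(L-x)}\ge L^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Consider a rectangular injection on $[0,\Delta]$ with dose $(1+C_1\delta_L)Q_L$. For $L$ large we have $F_L\le2$, and $t_*>L/v$ by Lemma \ref{Lsurv}. Also
\[
F_L(L/v)\ge(1+C_1\delta_L)e^{-\Delta^2/(2\sigma_L^2)}.
\]
If $C_1$ is large enough, \eqref{law} with $H=2$ gives $l(L/v)>L$.

Conversely, suppose that $l(T)=L$ and that the dose $M=\int_0^Tq$ is at most $2Q_L$. Setting $q=0$ after $T$ does not change the solution on $[0,T]$, and it makes $F_L\le2$. By \eqref{law},
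\[
(1-C\delta_L)Q_L\le\int_0^T\exp\Big(-\frac{(T-L/v-s)^2}{2\sigma_L^2}\Big)q(s)\,ds\le M .
\]
This proves the lower bound on $M(L)$. If $M\le(1+\eta)Q_L$, the difference between $M$ and the integral is at most $(\eta+C\delta_L)Q_L$. The last statement follows, since $1-e^{-r^2/2}\ge r^2/4$.
\end{proof}

\subsection{The longest interval between injections}

Let $\bK(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}d\phi$.

\begin{theorem}\label{T3}
Let Assumption \ref{A} hold, and fix $\Delta,\varepsilon>0$ in Definition \ref{Dinj}. Put $k'=e^{-2\mu\varepsilon}$ and $k=\sqrt{1-k'^2}$. As $L\to\infty$,
\begin{equation}\label{tau}
\tau(L,\varepsilon)=\sqrt{\frac{4\pi DL}{v^3}\,\frac{\bK(k)}{\bK(k')}}\;\big(1+O(\delta_L)\big).
\end{equation}
The band $[L-\varepsilon,L]$ is held by a periodic schedule of equal rectangular injections of duration $\Delta$. Its period is of the form \eqref{tau}, and its dose per injection is
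\[
Q_L\sqrt{\frac{\pi}{2\bK(k')}}\;\big(1+O(\delta_L)\big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a sum of Gaussians.} Let $\varphi(s)=e^{-s^2/2}$, and put
\[
s=\frac{t-L/v}{\sigma_L},\qquad s_j=\frac{t_j}{\sigma_L},\qquad A_j=\frac{M_j}{Q_L},\qquad f(s)=\sum_jA_j\varphi(s-s_j).
\]
Let $A_*$ be the supremum, over intervals of length one, of the sum of the $A_j$ whose centers $s_j$ lie in the interval. More than half of each dose is delivered within time $2\Delta$, so $A_*\le CN$. Integrating by parts in each pulse gives
\[
|F_L(t)-f(s)|\le\frac1{\sigma_L}\int_0^\infty e^{1-y/\Delta}\sum_jA_j\big|\varphi'(s-s_j-y/\sigma_L)\big|\,dy\le\frac{CA_*}{\sqrt L}.
\]
Suppose that $F_L\le2$, or that the schedule holds the band. In both cases $N\le C$, by \eqref{NF} or by Step 5 of the proof of Theorem \ref{T1}. That theorem then gives a constant $C_0$ such that
\begin{equation}\label{lawf}
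\big|e^{\mu(l(t)-L)}-f(s)\big|\le C_0\delta_L\qquad\text{for }0\le t<t_* .
\end{equation}

\emph{Step 2: periodic sums.} For $\omega>0$ let $\Theta_\omega(s)=\sum_{j\in\mathbb Z}\varphi(s-j\omega)$ and $\zeta=e^{-2\pi^2/\omega^2}$. Poisson summation and Jacobi's triple product give
\[
\Theta_\omega(s)=\frac{\sqrt{2\pi}}{\omega}\prod_{i\ge1}(1-\zeta^{2i})\Big(1+2\zeta^{2i-1}\cos\frac{2\pi s}{\omega}+\zeta^{4i-2}\Big).
\]
Thus $\Theta_\omega$ has its maximum at $0$ and its minimum at $\omega/2$. The ratio of the minimum to the maximum is
\[
R(\omega)=\prod_{i\ge1}\Big(\frac{1-\zeta^{2i-1}}{1+\zeta^{2i-1}}\Big)^2 .
\]
This function is smooth, and $R'<0$.

We use the following classical identities \cite[Chs.~21--22]{ww}. For the nome $\zeta=e^{-\pi\bK(k')/\bK(k)}$, the theta constants $\vartheta_3=\sum_{i\in\mathbb Z}\zeta^{i^2}$ and $\vartheta_4=\sum_{i\in\mathbb Z}(-1)^i\zeta^{i^2}$ satisfy $\vartheta_4^2/\vartheta_3^2=k'$ and $\vartheta_3^2=2\bK(k)/\pi$. Since $R=\vartheta_4/\vartheta_3$ and $\Theta_\omega(0)=\sqrt{2\pi}\,\vartheta_3/\omega$, the spacing $\omega_\varepsilon=\sqrt{2\pi\bK(k)/\bK(k')}$ satisfies
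\begin{equation}\label{ell}
R(\omega_\varepsilon)=e^{-\mu\varepsilon},\qquad\Theta_{\omega_\varepsilon}(0)=\sqrt{2\bK(k')/\pi}.
\end{equation}
The leading term of \eqref{tau} is $\omega_\varepsilon\sigma_L$.

\emph{Step 3: a periodic schedule that holds the band.} Choose $C_1$ so large that $\omega=\omega_\varepsilon-C_1\delta_L$ satisfies
\[
(1-C_0\delta_L)R(\omega)>e^{-\mu\varepsilon}+C_0\delta_L
\]
for $L$ large. Use rectangular injections with $s_j=j\omega$ and $A_j=A:=(1-C_0\delta_L)/\Theta_\omega(0)$ for $j\ge0$. Then $f\le1-C_0\delta_L$ and $A_*\le C$. Hence $F_L\le2$, and \eqref{lawf} gives $l\le L$ on $[0,t_*)$.

Lemma \ref{Lsurv} gives $t_*>L/v$. For $s\ge0$ we have $f(s)\ge A\varphi(\omega/2)\ge\kappa$, so $l\ge L-C$ on $[L/v,t_*)$. Therefore $t_*=\infty$. Finally, $f-A\Theta_\omega\to0$ as $s\to\infty$. By \eqref{lawf} and the choice of $\omega$, we have $l(t)\ge L-\varepsilon$ for all large $t$. The formula for the dose $AQ_L$ follows from \eqref{ell}.

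\emph{Step 4: the upper bound on the mean interval.} Consider any schedule that holds the band. By \eqref{lawf}, for all large $s$,
\[
e^{-\mu\varepsilon}-C_0\delta_L\le f(s)\le1+C_0\delta_L .
\]
Choose $C_2$ so large that $\omega=\omega_\varepsilon+C_2\delta_L$ satisfies $R(\omega)<(e^{-\mu\varepsilon}-C_0\delta_L)/(1+C_0\delta_L)$ for $L$ large. There is then $A>0$ with
\[
A\Theta_\omega(0)>1+C_0\delta_L,\qquad A\Theta_\omega(\omega/2)<e^{-\mu\varepsilon}-C_0\delta_L .
\]
At the points $i\omega/2$, for large integers $i$, the values of $A\Theta_\omega-f$ alternate in sign and are bounded away from zero. For $S>0$ define the finite sum
\[
G_S(s)=A\sum_{0\le j\omega\le S}\varphi(s-j\omega)-\sum_{s_j\le S}A_j\varphi(s-s_j).
\]
Since $A_*<\infty$ and $\varphi$ decays rapidly, there is $S_0$, independent of $S$, such that $G_S$ has the same alternating signs at the points $i\omega/2\in[S_0,S-S_0]$. Thus $G_S$ has at least $2(S-2S_0)/\omega-2$ real zeros.

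The function $e^{s^2/2}G_S(s)$ is a nonzero finite sum $\sum_ib_ie^{y_is}$ with real exponents $y_1<y_2<\cdots$. Laguerre's rule of signs \cite[Part V, Problem 77]{ps} states that the number of its real zeros is at most the number of sign changes in $(b_i)$. At most $\#\{j:s_j\le S\}$ of the coefficients are negative, so there are at most twice that many sign changes. Consequently
\[
\#\{j:s_j\le S\}\ge\frac{S-2S_0}{\omega}-1 .
\]
Letting $S\to\infty$ shows that the mean interval is at most $\omega\sigma_L=(\omega_\varepsilon+C_2\delta_L)\sigma_L$.
\end{proof}

\section{Numerical Illustration}

We evaluate the leading terms for the constants of \cite{source} in SI units: $D=10^{-11}$, $a=10^{-8}$, $g=5\times10^{-7}$, $\lc=4\times10^{-6}$ and $\theta=1$. They give $\mu\approx47.7\ {\rm m}^{-1}$ and $\mu\lc\approx1.9\times10^{-4}$, so Assumption \ref{A} holds. Take the tolerance $\varepsilon=(\log2)/(4\mu)\approx3.6$ mm, for which $k=k'$. The leading term of the longest interval is then
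\[
\sqrt{2\pi}\,\sigma_L\approx113\,\sqrt{L/(1\ {\rm m})}\ \text{days},
\]
and each injection carries about $0.92\,Q_L$.

These numbers are values of the asymptotic formulas, and no simulation is involved. We have not computed the constants in the error terms. The theorems concern lengths that are large compared with $1/\mu\approx21$ mm, and they give no information on the $12\,\mu$m target simulated in \cite{source}.

\section{Conclusion}

Under Assumption \ref{A}, a long axon that stays above a fixed positive length responds to nonnegative soma inputs as a delay followed by a Gaussian filter, with output $e^{\mu l}$. This determines the least dose and the longest mean injection interval to leading order. One injection is asymptotically optimal for growth, and equal periodic injections are asymptotically optimal for maintenance without overshoot. For the model with known parameters and no disturbances, event-triggering can lengthen the mean interval by a relative amount of at most $O(L^{-1/2}\log^2L)$. Exact optimal schedules at a fixed finite length, and the case $\mu\lc\ge1$, are not settled here.

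\end{document}
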